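# Nearly State-independent Importance Sampling for Large Deviation Probabilities of Sums: How Many Looks at the State Are Needed?

Claude

*Autonomous unpublished manuscript*

***Abstract*—State-independent importance sampling is strongly efficient for certain large deviations of heavy-tailed sums, while other efficient algorithms revise their sampling distribution after every increment. We study the range in between by counting how often a sampler looks at the simulated path. Between two looks it must draw the increments independently, and it returns the usual likelihood ratio estimator. Let $p=\mathbb P\{S_n>b\}$. We show that for arbitrary independent increments, generated in a suitable order, $O((\log\log(1/p))^2)$ looks give any prescribed relative accuracy in a bounded number of runs, uniformly in $n$, $b$ and the distributions. This order is optimal. It is necessary for i.i.d. light-tailed increments in Cramér's large deviations regime, even if the look times are chosen adaptively. We then ask for bounded relative variance, with i.i.d. increments. In Cramér's regime, order $\log^2 n$ looks are necessary and sufficient, and the algorithm is explicit. Over all distributions, the worst case is polynomial in $\log(1/p)$, with exponent between 1 and 4. Our samplers for arbitrary distributions are built from exact tail probabilities, so those results bound the feedback required and not the computing time.**

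## I. Introduction

Let $S_n=X_1+\dots+X_n$ be a sum of independent random variables, and put $p=\mathbb P\{S_n>b\}$ and $L=\log(1/p)$. In this article we ask how much state-dependence an importance sampler needs in order to estimate $p$ efficiently.

Karthyek Rajhaa and Juneja [1] proved that sometimes it needs none. They take centered i.i.d. increments with a regularly varying right tail of index above 2 and a light left tail, and $b\ge \tilde cn^{1/2+\epsilon}$. In this setting, i.i.d. sampling from a capped exponential twist is strongly efficient. The earlier algorithm of [2] for this problem is state-dependent, and [3] extends the approach of [1] by decomposing the event.

For light tails the picture is different. A fixed twist is weakly efficient [4], and strong efficiency is obtained in [5] by recomputing the twist after each step. For other events, standard state-independent schemes are not even weakly efficient [6], [7], which motivated the dynamic schemes of [8]. All of these samplers consult the state either never or at essentially every step.

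We treat the number of consultations, which we call *looks*, as a resource. Increments drawn between two looks can be generated in parallel, without recomputing the sampling distribution. Our main result is that order $(\log L)^2$ looks always suffice to keep the required number of runs bounded, and that this order cannot be improved. The upper bound needs no assumption on tails, moments or smoothness, and does not depend on $n$. Table I summarizes the results.

**TABLE I.** Order of the number of looks required as $p\to0$.

| Setting | Bounded sample size | Strong efficiency (i.i.d.) |
|---|---|---|
| Setting of [1] | 0 | 0 |
| Light tails, $b=na$ (Cramér's regime) | $\log^2 n$ | $\log^2 n$ |
| Worst case over $n$, $b$ and distributions | $\log^2 L$ | between $L$ and $L^4\log L$ |

Since $L$ is of order $n$ in Cramér's regime, the classical light-tailed problem is a worst case for the first criterion. The increments of [1] also need order $\log^2L$ looks when $\sqrt n\ll b\le c\sqrt{n\log n}$ for a small $c>0$. Some restriction on $b$ in [1] is therefore unavoidable.

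The closest methods come from the literature on parallel sampling [9]–[12]. The entropy identity in Section II-C and the use of geometric schedules are taken from there; see in particular [10], [11], and the refinement in [12]. The bound in [10] gives a number of stages of order $\log n$ times the total correlation of the target law. This is of order $\log^2n$ in Cramér's regime, but yields only $L\log n$ for a general sum, and it does not control variance. We remove the dependence on $n$ and replace $L$ by $\log L$. To do so we apply hazard rate twisting [13] to sums over blocks.

Our lower bound extends to all product laws a comparison between conditioned and twisted blocks of the kind studied in [14]. Our general variance bound uses a discrete form of the reverse Hölder inequality for BMO martingales [15].

Section II sets up the two problems. Sections III and IV give matching upper and lower bounds for the first, and Section V treats strong efficiency. We conclude in Section VI. The lemmas are proved in the appendix.

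## II. Preliminaries

### A. Problem setup

The increments $X_1,\dots,X_n$ are real and independent under $\mathbb P$. Put
$$A=\{S_n>b\},\qquad p=\mathbb P(A)\in(0,1),\qquad \mathbb P^*=\mathbb P(\cdot\mid A),\qquad \ell=1+2\log(1+L).$$
The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

*Definition 1:* A law $\mathbb Q$ of $(X_1,\dots,X_n)$ is an *$r$-stage sampler* if there are times $0=t_0\le t_1\le\dots\le t_r=n$ such that:

- $t_j$ is a function of $X_1,\dots,X_{t_{j-1}}$;
- given these values, the $X_i$ with $t_{j-1}<i\le t_j$ are independent under $\mathbb Q$.

Such a sampler makes $r-1$ looks. The laws used within a stage may differ from each other and may depend on the whole observed past. State-independent sampling is the case $r=1$.

We do not allow hidden mixing variables, since every law is a mixture of point masses. Our lower bounds therefore do not concern mixtures, resampling or conditional Monte Carlo.

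### B. Importance sampling and efficiency

If $\mathbb P^*\ll\mathbb Q$, then $Z=\mathbb I_A\,d\mathbb P/d\mathbb Q$ is unbiased for $p$. Let $W=Z/p$, and let $\bar W_k$ be the average of $k\ge2$ independent copies of $W$. We use the relative entropy and the Hellinger affinity,
$$D=D(\mathbb P^*\|\mathbb Q)=\mathbb E_{\mathbb Q}[W\log W],\qquad \rho=\int\sqrt{d\mathbb P^*\,d\mathbb Q}=\mathbb E_{\mathbb Q}\sqrt W .$$

Pinsker's inequality, and truncation of $W$ at $\sqrt k$ as in [16], give
$$\mathbb E_{\mathbb Q}|W-1|\le\sqrt{2D},\qquad \mathbb E_{\mathbb Q}|\bar W_k-1|\le k^{-1/4}+\frac{4(D+1)}{\log k}. \tag{1}$$
Markov's and Jensen's inequalities give
$$\mathbb Q\{\bar W_k\ge 1/2\}\le\sqrt2\,k\rho,\qquad \log\mathbb E_{\mathbb Q}W^2\ge D\ge 2\log(1/\rho). \tag{2}$$

*Definition 2:* A family of estimators has *bounded sample size* if, for each relative accuracy and confidence level, one value of $k$ suffices for the whole family. It is *strongly efficient* if $\mathbb E_{\mathbb Q}W^2$ is bounded over the family.

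By (1) and (2), strong efficiency implies that $D$ is bounded. Bounded $D$ implies bounded sample size, which in turn forces $\rho$ to stay away from zero. We consider two problems:

- **P1**: how many looks are needed for bounded sample size?
- **P2**: how many looks are needed for strong efficiency?

### C. Entropy profiles

Let $\pi$ be a law on $n$ coordinates with finite relative entropy with respect to a product law $\mathbb P$. Let $h_t$ be the average of $D(\pi_T\|\mathbb P_T)$ over the sets $T$ of $t$ coordinates, where the subscript denotes the marginal. Put $d_t=h_t-h_{t-1}$ and $\Delta_i=d_{i+1}-d_i$.

Each $\Delta_i$ is an average of conditional mutual informations, so $\Delta_i\ge0$ [17]. Since $h_t=td_1+\sum_{i<t}(t-i)\Delta_i$ and $d_1\ge0$, we have
$$\sum_i(n-i)\Delta_i\le h_n,\qquad \sum_i\min(i,n-i)\Delta_i=h_n-h_{\lfloor n/2\rfloor}-h_{\lceil n/2\rceil}. \tag{3}$$

Now order the coordinates uniformly at random and fix deterministic stages. In a stage $(s,t]$, draw each coordinate independently from its conditional marginal under $\pi$ given the first $s$ coordinates. By the chain rule, the relative entropy of $\pi$ with respect to this sampler, averaged over the order, is the sum over the stages of
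$$e(s,t)=h_t-h_s-(t-s)d_{s+1}=\sum_{s<i<t}(t-i)\Delta_i. \tag{4}$$
If $\pi$ and $\mathbb P$ are both exchangeable, the order plays no role.

## III. Proposed algorithm for P1

Fix $\delta\in(0,1]$ and an integer $J\ge2$, and let $m=\lfloor n/J\rfloor$. The first stage is $(0,m]$ and the last is $(n-m,n]$. In between, a stage that starts at $s$ ends at
$$t=\min\left\{s+1+\left\lfloor\tfrac\delta2\min(s,n-s)\right\rfloor,\ n-m\right\}. \tag{5}$$

*Algorithm 1:*
Given an ordering of the increments and parameters $\delta$, $J$
STEP 1: At the start of each stage $(s,t]$, observe $S_s$
STEP 2: Draw $X_i$, $s<i\le t$, independently from the laws $\mathbb P\{X_i\in\cdot\mid S_s,\,A\}$; use the original laws if $\mathbb P(A\mid S_s)=0$
STEP 3: After the last stage, RETURN $Z$
STOP

The analysis rests on the following lemma. Part (a) says that conditioning on $A$ creates little dependence across any split of the increments. Part (b) says that a small block rarely decides whether $A$ occurs.

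*Lemma 1:*

(a) For every set $T$ of indices, the mutual information of $X_T$ and $X_{T^c}$ under $\mathbb P^*$ is at most $\ell$.

(b) Let $T_1,\dots,T_J$ be disjoint sets of indices, and let $R_j=\mathbb P(A\mid X_i,\ i\notin T_j)$. Then
$$\frac1J\sum_{j=1}^J\mathbb E\left[R_j\log\frac1{R_j}\right]\le\min\left\{\frac1{\sqrt J},\ p\left(\sqrt{\frac{2L}J}+\frac LJ\right)\right\}.$$

*Theorem 1:* Let the increments be arbitrary independent random variables. Each of the following holds for a suitable ordering of them, and for every ordering if they are identically distributed.

(a) For $0<\varepsilon\le\ell$, there is a sampler with $D\le\varepsilon$ and at most
$$C\,\frac{\ell}{\varepsilon}\left(\ell+\log^+\frac1\varepsilon\right)$$
stages. Its look times depend only on $n$, $L$ and $\varepsilon$.

(b) There is a sampler with two looks and $D\le C(\sqrt{L\ell}+\ell)$.

*Proof:* Apply Section II-C with $\pi=\mathbb P^*$, so that $h_n=L$. It suffices to bound the average of $D$ over all orderings.

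The right side of the identity in (3) is an average of mutual informations across splits. Lemma 1(a) therefore gives
$$\sum_i\min(i,n-i)\Delta_i\le\ell. \tag{6}$$

Convexity of $h$ gives $e(0,m)\le h_m\le L/J$. For the last stage, take $J$ disjoint random sets $T_j$ of size $m$. The marginal of $\mathbb P^*$ on the complement of $T_j$ has density $R_j/p$, so its relative entropy is $L-\mathbb E[R_j\log(1/R_j)]/p$. By Lemma 1(b),
$$e(n-m,n)\le h_n-h_{n-m}\le\sqrt{2L/J}+L/J .$$

In a stage given by (5), every $s<i<t$ satisfies
$$t-i\le\tfrac\delta2\min(s,n-s)\le\delta\min(i,n-i).$$
Summing (4) over the stages and using (6), we obtain
$$D\le\delta\ell+2L/J+\sqrt{2L/J}. \tag{7}$$

We next count the stages. A stage of (5) that is not cut at $n-m$ multiplies $s$ by at least $1+\delta/2$ if $s\le n/2$, and otherwise multiplies $n-s$ by at most $1-\delta/2$. Each stage advances by at least one step, and $n/\max(m,1)\le2J$. Hence there are at most $C\delta^{-1}\log J$ stages. Part (a) follows on taking
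$$\delta=\frac{\varepsilon}{2\ell},\qquad J=\left\lceil\frac{64(1+L)}{\min(\varepsilon,1)^2}\right\rceil.$$

For (b), use the single middle stage $(m,n-m]$. Within it, $t-i\le n\le J\min(i,n-i)$. So (7) holds with $J\ell$ in place of $\delta\ell$. Take $J=\max\{2,\lceil\sqrt{L/\ell}\,\rceil\}$. ∎

By (1), $O(\log^2L)$ looks give bounded sample size as $p\to0$. For any fixed $\varepsilon$, a single run then has mean relative error at most $\sqrt{2\varepsilon}$. Two looks already reduce the required number of runs to $p^{-o(1)}$.

## IV. A matching lower bound for P1

From now on the increments are i.i.d. with a nondegenerate law $F$. Let $\Lambda(t)=\log\mathbb Ee^{tX_1}$, let $F_t(dx)=e^{tx-\Lambda(t)}F(dx)$, and write $\mathbb P_t$ and $\mathbb E_t$ for i.i.d. sampling from $F_t$.

*Assumption 1:* There are $\theta>0$ and $B\ge2$ such that $b=n\Lambda'(\theta)$ and, whenever $|t-\theta|\le\theta/B$, the function $\Lambda$ is finite near $t$ and
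$$\theta\,\mathbb E_t|X_1-\Lambda'(t)|^3\le B\Lambda''(t).$$

Put $H=n\theta^2\Lambda''(\theta)$. In this section the constants depend only on $B$.

Rescale so that $\Lambda''(\theta)=1$. Let $Y_i=X_i-\Lambda'(\theta)$ and $y_t=Y_1+\dots+Y_t$, and define
$$w_N(y)=\mathbb E_\theta\left[e^{-\theta(y+y_N)};\,y+y_N>0\right],\qquad \Gamma_N(y)=N^{-1/4}e^{-y^2/(4N)} .$$
The marginal of $\mathbb P^*$ on the first $t$ coordinates has density $w_{n-t}(y_t)/w_n(0)$ with respect to $\mathbb P_\theta$.

Let $N_0=\lceil n/\sqrt H\rceil$. Call $(N,y)$ *regular* if $N_0\le N\le n$ and $|y|\le2\sqrt N\log H$. Let $G$ be the event that $(n-t,y_t)$ is regular for all $t\le n-N_0$. The next lemma collects estimates of Bahadur–Rao type [18].

*Lemma 2:* Under Assumption 1, for large $H$:

(a) $w_n(0)\ge c/\sqrt H$;

(b) $w_N(y)\le C\theta^{-1}\Gamma_N(y)^2$ for regular $(N,y)$;

(c) $\mathbb P^*(G^c)\le C/H$.

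The key estimate shows that every stage loses affinity, whichever product law it uses.

*Lemma 3:* Under Assumption 1, let $H$ be large, $(N,y)$ regular, $N_0\le N'\le N$ and $m=N-N'$. For all functions $g_i\ge0$ with $\mathbb E_\theta g_i(Y_i)\le1$,
$$\mathbb E_\theta\left[\Gamma_{N'}(y+y_m)\prod_{i=1}^m\sqrt{g_i(Y_i)}\right]\le\frac{(1+\epsilon_H)\,\Gamma_N(y)}{\sqrt{\cosh\left(\frac12\log(N/N')\right)}},$$
where $\epsilon_H=CH^{-1/4}\log^3H$.

*Theorem 2:* Under Assumption 1, if $H\ge2$, every $r$-stage sampler satisfies
$$\int\sqrt{d\mathbb P^*\,d\mathbb Q}\ \le\ C\exp\left(-\frac{c\log^2H}{r+\log H}\right).$$

*Proof:* By enlarging $C$, we may assume that $H$ is large and $r\le\log^2H$.

Let $t_*=n-N_0$, and replace each $t_j$ by $\min(t_j,t_*)$. Let $\Pi_t$ be the product of the first $t$ conditional densities used by $\mathbb Q$, taken with respect to $F_\theta$. Singular parts do not contribute to the affinity.

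Apply the Cauchy–Schwarz inequality on $G^c$, and on $G$ apply it to the last $N_0$ coordinates. By Lemma 2,
$$\rho\le CH^{-1/2}+\frac{C}{\Gamma_n(0)}\,\mathbb E_\theta\left[\sqrt{\Pi_{t_*}}\,\Gamma_{N_0}(y_{t_*});\,G\right]. \tag{8}$$
Here we used $H^{1/4}\theta^{-1/2}=n^{1/4}=1/\Gamma_n(0)$.

Let $x_j=\log\frac{n-t_{j-1}}{n-t_j}$, which is known at time $t_{j-1}$. Consider the process
$$\sqrt{\Pi_{t_j}}\ \Gamma_{n-t_j}(y_{t_j})\prod_{i\le j}\frac{\sqrt{\cosh(x_i/2)}}{1+\epsilon_H},\qquad 0\le j\le r,$$
set to zero as soon as an observed state is not regular. By Lemma 3, it is a supermartingale under $\mathbb P_\theta$.

On every path, $\sum_jx_j=\tau$, where $\tau=\log(n/N_0)\ge\frac13\log H$. Convexity of $\log\cosh$ gives $\prod_j\cosh(x_j/2)\ge\cosh(\tau/2r)^r$. Also $(1+\epsilon_H)^r\le C$. The last term of (8) is therefore at most $C\cosh(\tau/2r)^{-r/2}$. The theorem follows from the bound $\log\cosh z\ge cz^2/(1+z)$ for $z\ge0$. ∎

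*Corollary 1:* As $n\to\infty$, bounded sample size requires at least order $\log^2L$ looks in each of the following settings.

(a) *Cramér's regime:* $F$ is fixed, $\Lambda$ is finite near a fixed $\theta>0$, and $b=na$ with $a=\Lambda'(\theta)$.

(b) $F$ has mean 0, variance 1 and a finite absolute moment of order $\alpha>2$. The threshold is $b=x\sqrt n$, where $x\to\infty$ and $x^2\le(\alpha-2-\eta)\log n$ for some $\eta>0$.

*Proof:* In (a), Assumption 1 holds with a fixed $B$, and both $H$ and $L$ are of order $n$. Apply Theorem 2 and (2).

In (b), put $u=\sqrt n/x$ and condition the increments on $|X_i|\le u$. For the conditioned law, $\Lambda'(0)=o(1/u)$. Dominated convergence shows that $\Lambda''\to1$ uniformly on $[0,3/u]$. Hence the root of $\Lambda'(\theta)=b/n=1/u$ satisfies $\theta\sim1/u$. Assumption 1 then holds with $B=3$, and $H\sim x^2$.

By Lemma 2(a), the probability of $A$ under the conditioned law is $\exp(-(1+o(1))x^2/2)$. This is of larger order than $n\mathbb P\{|X_1|>u\}=O(n^{1-\alpha/2}x^\alpha)$. So $L\sim x^2/2$, and $\mathbb P^*$ gives probability $1-o(1)$ to the conditioning event. The original affinity therefore exceeds the one bounded in Theorem 2 by at most $o(1)$. ∎

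Together with Theorem 1, this determines the worst-case order in **P1**.

## V. Proposed algorithms for P2

### A. Light tails

Consider Cramér's regime. Constants in this subsection depend on $F$ and $a$. For $z$ in a small compact neighborhood $I$ of $a$, let $\theta(z)>0$ solve $\Lambda'(\theta(z))=z$, and let $\Lambda^*(z)=z\theta(z)-\Lambda(\theta(z))$. We use the state-dependent twist of [5], but update it only at geometrically spaced times.

*Algorithm 2:*
Given a large constant $N_*$
STEP 1: $N\leftarrow n$, $x\leftarrow b$, $t\leftarrow\theta(a)$, $(\hat N,\hat a)\leftarrow(n,a)$
STEP 2: Draw $m=\lceil N/\log n\rceil$ i.i.d. samples from $F_t$, subtract their sum from $x$, and set $N\leftarrow N-m$
STEP 3: If $N\le N_*$ or $|x/N-\hat a|>\hat N^{-1/4}$, draw all remaining increments from $F_t$ and go to STEP 5
STEP 4: $t\leftarrow\theta(x/N)$. If $N\le\hat N/2$, set $(\hat N,\hat a)\leftarrow(N,x/N)$. Go to STEP 2
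STEP 5: RETURN $Z$
STOP

*Theorem 3:* In Cramér's regime, for large $n$, Algorithm 2 has at most $\log^2n+2$ stages and is strongly efficient. No sampler with $o(\log^2n)$ stages is strongly efficient.

*Proof:* Each execution of Step 2 multiplies $N$ by at most $1-1/\log n$, which gives the number of stages. The last assertion follows from Corollary 1.

Call a period during which $\hat N$ is constant an *epoch*. Since $\hat N$ at least halves between epochs, every value of $x/N$ used in Step 4 is within $CN_*^{-1/4}$ of $a$. It therefore lies in $I$ when $N_*$ is large.

Let $N_j$, $a_j$ and $\theta_j$ be the values of $N$, $x/N$ and $t$ after the $j$th update, with $j=0$ referring to Step 1. Define
$$\beta_{j+1}=N_{j+1}\left[\Lambda^*(a_{j+1})-\Lambda^*(a_j)-\theta_j(a_{j+1}-a_j)\right]\ge0 .$$
The likelihood ratio of the stage between updates $j$ and $j+1$ equals
$$\exp\left(-N_j\Lambda^*(a_j)+N_{j+1}\Lambda^*(a_{j+1})-\beta_{j+1}\right).$$
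If $j$ is the last update, the remaining increments contribute at most $e^{-N_j\Lambda^*(a_j)}$ on $A$. Thus
$$Z\le e^{-n\Lambda^*(a)}\exp\Big(-\sum\nolimits_j\beta_j\Big), \tag{9}$$
where the sum is over the updates that take place.

Let $Y$ be the centered sum of the $m$ samples drawn in Step 2 after update $j$. Then $a_{j+1}-a_j=-Y/N_{j+1}$. If update $j+1$ takes place, Taylor's formula gives
$$2\beta_{j+1}\ge\left(1-CN_j^{-1/4}\right)\frac{Y^2}{\Lambda''(\theta_j)N_j}.$$
Use $e^{-z}\le1-z+z^2/2$, $\mathbb EY^4\le Cm^2$ and $m\le N_j/2$. The conditional expectation of $e^{-2\beta_{j+1}}$, restricted to the event that the update takes place, is at most
$$\frac{N_{j+1}}{N_j}\exp\left(CmN_j^{-5/4}+Cm^2N_j^{-2}\right).$$
These exponents have a bounded sum, because there are $O(\log^2n)$ stages and $m/N_j\le1/\log n+1/N_j$.

Let $M_j=\exp(-2\sum_{i\le j}\beta_i)$ if update $j$ takes place, and $M_j=0$ otherwise. The $N_j$ follow a deterministic schedule, so $\mathbb E_{\mathbb Q}M_j\le CN_j/n$.

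Within an epoch, the values of $x/N-\hat a$ at the looks are partial sums of at most $\hat N$ martingale differences, each with $L^8$ norm at most $C/\hat N$. By the Burkholder and Doob inequalities, their maximum has eighth moment at most $C\hat N^{-4}$. Hence Step 3 ends the updating in this epoch with conditional probability at most $C\hat N^{-2}$. This bound is trivial when $\hat N\le4N_*$, the only case in which $N\le N_*$ can occur.

Now bound (9) using only the updates made up to the start of the final epoch. This gives
$$\mathbb E_{\mathbb Q}Z^2\le e^{-2n\Lambda^*(a)}\sum_{\text{epochs}}\frac{C\hat N}{n}\,\hat N^{-2}\le\frac Cn\,e^{-2n\Lambda^*(a)}.$$
By Lemma 2(a), the right side is at most $Cp^2$. ∎

### B. Arbitrary increments

The sampler of Theorem 1 controls entropy but not variance. To control variance we use shorter stages and add a small amount of mass in both tails, in the spirit of the tail adjustment in [1]. The following lemma turns one-step estimates into a second moment bound.

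*Lemma 4:* Let $\pi$ and $\mathbb Q$ be laws of a finite sequence with one-step conditional densities $u_i$ and $q_i$, and put $\chi_i=\int u_i^2/q_i-1$. Suppose that
$$\mathbb E_\pi\Big[\sum\nolimits_{i>t}\chi_i\ \Big|\ \mathcal F_t\Big]\le\kappa\le1/18$$
for every $t$ and every history $\mathcal F_t$. Then $\mathbb E_\pi[d\pi/d\mathbb Q]\le1+18\kappa$.

*Theorem 4:* Let the increments be i.i.d. with any law. Let $0<\varepsilon\le1/2$ and $K=2+\log(1/(\varepsilon p))$. There is a sampler with deterministic look times and at most $C\varepsilon^{-2}K^4\log K$ stages such that $\mathbb E_{\mathbb Q}Z^2\le(1+C\varepsilon)p^2$.

*Proof:* Write $X_i=F^{-1}(U_i)$ with $U_i$ uniform. We construct a sampler of the $U_i$ whose stage laws depend on the past only through the partial sum. It induces a sampler of the $X_i$ with the same stages and, by Jensen's inequality, no larger second moment.

*The target.* Let $J=\lceil(\varepsilon p)^{-8}\rceil$ and $n'=n-\lfloor n/J\rfloor$. The last $n-n'$ increments will be drawn from $F$. Let $Y$ be their sum, and let $R=\mathbb P(A\mid\mathcal F_{n'})$.

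The function $s\mapsto\mathbb P\{Y>b-s\}$ is nondecreasing and left-continuous. Hence $\{R>\varepsilon^2p^2\}=\{S_{n'}>b'\}$ for some $b'$. Lemma 1(b) gives $\mathbb E[R\log(1/R)]\le\varepsilon^4p^4$. Also $R\log(1/R)\ge\varepsilon^3p^2$ when $\varepsilon^2p^2<R<1-\varepsilon$. Therefore
$$\mathbb P\{S_{n'}>b'\}\le p/(1-\varepsilon)+\varepsilon p .$$

Choose $y$ with $\mathbb P\{Y>y\}\le1-\varepsilon\le\mathbb P\{Y\ge y\}$, and set $A'=\{S_n>b'+y\}$. Then $\mathbb P(A'\mid\mathcal F_{n'})$ is at least $1-\varepsilon$ on $\{S_{n'}>b'\}$, and at most $1-\varepsilon$ off it. Lemma 1(b) for $A'$ gives $\mathbb P(A',\,S_{n'}\le b')\le\varepsilon^3p^4$. It follows that the function
$$f=\frac{\mathbb I_{A'}}{1-\varepsilon}+\varepsilon p$$
satisfies
$$\mathbb Ef\le(1+C\varepsilon)p,\qquad \mathbb E[f\mid\mathcal F_{n'}]^2\ge R. \tag{10}$$

Let $\pi$ have density $f/\mathbb Ef$. The function $f$ is symmetric and nondecreasing, and $\sup f\le e^K\inf f$. So, given any history, the remaining coordinates are exchangeable under $\pi$, with relative entropy at most $K$. By (3), or superadditivity of relative entropy, the conditional density $u_i$ of $U_i$ satisfies
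$$u_i\text{ is nondecreasing},\qquad u_i\le e^K,\qquad \int_0^1\phi(u_i)\le\frac K{n-i+1}, \tag{11}$$
where $\phi(v)=v\log v-v+1$.

*The sampler.* Fix small $\delta,\eta>0$. A stage starting at $s$, with $N=n-s$, has length $1+\lfloor\delta N\rfloor$ and is cut at $n'$. Within this stage the integral in (11) is at most $\beta=2K/N$. Define
$$g(x)=2\,\mathbb I\left\{x\le\frac{\beta}{\phi(1/2)}\right\}+\int_2^{e^K}\mathbb I\left\{1-x\le\frac{\beta}{\phi(v)}\right\}dv .$$
Then $\int_0^1g\le C\beta\log K$.

Let $u'=u_{s+1}$. By (11) and Markov's inequality, the second term of $g$ dominates $(u_i-2)^+$ throughout the stage, and the first term equals 2 wherever $u'<1/2$. Thus $u_i\le4u'+g$. We draw the whole stage i.i.d. from
$$q=\frac{u'+\eta g}{1+\gamma},\qquad\gamma=\eta\int_0^1g .$$

Our choice of $\eta$ will ensure $\eta\le1/5$ and $\gamma\le1$, so that $u_i+u'\le2q/\eta$. Also $\int(u'-q)^2/q\le\gamma$. Consequently
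$$\chi_i\le2\int\frac{(u_i-u')^2}q+2\gamma\le\frac8\eta\int\left(\sqrt{u_i}-\sqrt{u'}\right)^2+2\gamma. \tag{12}$$

*The error from any history.* Squared Hellinger distance is at most relative entropy. So the last integral in (12) is at most $D(u_i\|u')$. Comparing both densities with the uniform one shows that it is also at most $8K/N$.

The integral vanishes at the first step of a stage. The rest of the current stage therefore contributes at most $8\delta K$ to the sum of these integrals.

For the later stages, apply (3) and (4) to the conditional law at the next look. Within any stage $(s,t]$ we have $t-i\le2\delta(n-i)$. These stages therefore contribute at most $2\delta K$ in expectation.

Finally, $\sum_{i\le n'}1/(n-i+1)\le1+\log J\le CK$, so the terms $\gamma$ sum to at most $C\eta K^2\log K$. Lemma 4 thus applies to the first $n'$ coordinates with
$$\kappa=\frac{80\,\delta K}\eta+C\eta K^2\log K .$$

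Take $\eta=c\varepsilon/(K^2\log K)$ and $\delta=c\varepsilon\eta/K$, with $c$ small enough that $\kappa\le\varepsilon/18$. There are at most $2+\delta^{-1}\log J$ stages, which is the stated bound. With densities taken on $\mathcal F_{n'}$, (10) gives
$$\mathbb E_{\mathbb Q}Z^2=\mathbb E\left[R\,\frac{d\mathbb P}{d\mathbb Q}\right]\le(\mathbb Ef)^2\,\mathbb E_\pi\left[\frac{d\pi}{d\mathbb Q}\right]\le(1+C\varepsilon)p^2 .\qquad∎$$

### C. An example that needs order $L$ looks

The polynomial in Theorem 4 cannot be replaced by a power of $\log L$. The obstruction is a pair of large jumps of complementary sizes that occasionally fall in the same stage.

*Theorem 5:* For every even $k\ge2$ and every $n\ge2$, there are $F$ and $b$ with $L=3k\log2-\log k+O(1)$ such that every $r$-stage sampler with $r\le n/2$ and $\mathbb P^*\ll\mathbb Q$ satisfies
$$\mathbb E_{\mathbb Q}Z^2\ge c\,p^2\,k/r .$$

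*Proof:* Let $\mathbb P\{X_1=k+j\}=2^{-k-j}/n$ for $1\le j\le k$. Put the remaining mass at 0, and take $b=3k$. The event $A$ needs either three nonzero increments, or two whose indices satisfy $j+j'>k$. Hence $p\le(k+1)8^{-k}$.

Let $m_1,m_2,\dots$ be the lengths of the nonempty stages that $\mathbb Q$ uses along the all-zero path. For $j\le k/2$, let $B_{s,j}\subset A$ be the event that exactly two increments are nonzero, that both lie in the $s$th of these stages, and that their values are $k+j$ and $2k+1-j$. These events are disjoint, and
$$\mathbb P(B_{s,j})\ge\tfrac14\,8^{-k}\left(\frac{m_s-1}n\right)^2 .$$
The same calculation with a single stage gives $p\ge k8^{-k}/32$, which proves the formula for $L$. By convexity and $r\le n/2$,
$$\sum_{s,j}\mathbb P(B_{s,j})^{2/3}\ge ck\,4^{-k}r^{-1/3}. \tag{13}$$

Given only zeros before stage $s$, let $\lambda_s(j)$ be the expected number under $\mathbb Q$ of values $k+j$ in that stage. Put $\lambda_s=\sum_j\lambda_s(j)$. Independence within stages gives
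$$\mathbb Q(B_{s,j})\le\lambda_s(j)\,\lambda_s(k+1-j)\,e^{2-\lambda_1-\dots-\lambda_s}.$$
Therefore
$$\sum_{s,j}\sqrt{\mathbb Q(B_{s,j})}\le e\sum_s\frac{\lambda_s}2\,e^{-(\lambda_1+\dots+\lambda_s)/2}\le e .$$
The Cauchy–Schwarz and Hölder inequalities, followed by (13), now give
$$\mathbb E_{\mathbb Q}Z^2\ge\sum_{s,j}\frac{\mathbb P(B_{s,j})^2}{\mathbb Q(B_{s,j})}\ge e^{-2}\Big(\sum_{s,j}\mathbb P(B_{s,j})^{2/3}\Big)^3\ge\frac{ckp^2}r .\qquad∎$$

## VI. Conclusion

For tail probabilities of independent sums, the worst-case number of looks needed for bounded sample size is of order $(\log\log(1/p))^2$. Light-tailed large deviations attain this order, while the heavy-tailed regime of [1] needs no looks. In Cramér's regime, strong efficiency needs the same order of looks and is achieved by an explicit algorithm.

For general i.i.d. increments, strong efficiency can need exponentially more looks than bounded sample size. We have shown that its worst case is polynomial in $\log(1/p)$, but we have not determined the exponent. It also remains open whether similar bounds hold for level crossing events, where the conditional law is not exchangeable.

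## Appendix

### Proof of Lemma 1

Let $Y$ be the sum of the increments in a block, let $\Psi$ be its distribution function, and let $V$ be an independent uniform variable. Then $U=\Psi(Y-)+V(\Psi(Y)-\Psi(Y-))$ is uniform, and $Y=\Psi^{-1}(U)$ almost surely. So the *hazard variable* $E=-\log(1-U)$ is standard exponential, and $Y$ is a nondecreasing function of $E$. Disjoint blocks receive independent hazard variables.

(a) The event $A$ is increasing in the hazard variables $E_1,E_2$ of $T$ and $T^c$. If it contains the point $(e_1,e_2)$, it contains the quadrant above that point, so $p\ge e^{-e_1-e_2}$. Thus $E_1+E_2\ge L$ on $A$.

Let $\lambda=1/(1+L)$, and let $\nu$ have density $\lambda^2e^{(1-\lambda)(E_1+E_2)}$ with respect to $\mathbb P$. The two blocks are independent under $\nu$, and
$$\frac{d\mathbb P^*}{d\nu}\le\lambda^{-2}e^{\lambda L}\le e^\ell .$$
Mutual information is at most the relative entropy with respect to any law that makes the blocks independent. This proves (a).

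(b) Let $E_j$ be the hazard variable of $T_j$. Given the increments outside $T_j$, the event $A$ equals $\{E_j>\log(1/R_j)\}$ up to a null set. The memoryless property gives
$$\mathbb E[(E_j-1)\mathbb I_A]=\mathbb E[R_j\log(1/R_j)].$$
The sum in the lemma is therefore $\mathbb E[\Sigma\,\mathbb I_A]$, where $\Sigma=\sum_j(E_j-1)$. It is at most $(\mathbb E\Sigma^2)^{1/2}=\sqrt J$.

For $0<s<1$ we have $\log\mathbb Ee^{s\Sigma}\le Js^2/(2(1-s))$. Jensen's inequality then gives
$$\mathbb E[\Sigma\mid A]\le\inf_{0<s<1}\left(\frac Ls+\frac{Js}{2(1-s)}\right)=L+\sqrt{2JL}.\qquad∎$$

### Proof of Lemma 2

Put $\psi(\lambda)=\log\mathbb E_\theta e^{\lambda Y_1}$. Assumption 1 gives $|\psi'''|\le B\psi''/\theta$ for $|\lambda|\le\theta/B$. On that range,
$$c\le\psi''\le C,\qquad|\psi''(\lambda)-1|\le C|\lambda|/\theta,\qquad|\psi(\lambda)-\lambda^2/2|\le C|\lambda|^3/\theta. \tag{14}$$
The third absolute central moments there are at most $C/\theta$. Also $\theta\le B$, since $\mathbb E_\theta|Y_1|^3\ge1$, and $\theta\sqrt N\ge H^{1/4}$ for $N\ge N_0$. For regular $(N,y)$, the number $\lambda=-y/N$ therefore satisfies
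$$|\lambda|/\theta\le2H^{-1/4}\log H,\qquad N|\lambda|^3/\theta\le8H^{-1/4}\log^3H. \tag{15}$$

(a) By the Berry–Esseen theorem, the distribution function of $y_n/\sqrt n$ under $\mathbb P_\theta$ is within $B/\sqrt H$ of the standard normal one. With $C_1=6B+3$ and $H$ large, this gives $\mathbb P_\theta\{0<y_n\le C_1/\theta\}\ge1/\sqrt H$. Hence $w_n(0)\ge e^{-C_1}/\sqrt H$.

(b) Twisting by a further $\lambda=-y/N$ gives
$$w_N(y)=e^{N\psi(\lambda)+\lambda y}\,\mathbb E_{\theta+\lambda}\left[e^{-(\theta+\lambda)(y+y_N)};\,y+y_N>0\right].$$
By (14) and (15), the first factor is at most $Ce^{-y^2/(2N)}$. By the Berry–Esseen theorem, $y_N$ lies in any given interval of length $1/\theta$ with $\mathbb P_{\theta+\lambda}$-probability at most $C/(\theta\sqrt N)$. Summing over consecutive intervals, and using $\theta+\lambda\ge\theta/2$, bounds the expectation by $C/(\theta\sqrt N)$.

(c) By (a), $d\mathbb P^*/d\mathbb P_\theta\le C\sqrt H\,e^{-\theta y_n}\,\mathbb I\{y_n>0\}$. So
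$$\mathbb P^*\{y_n>\sqrt{N_0}\log H\}\le C\sqrt H\,e^{-H^{1/4}}.$$
Apply the exponential maximal inequality to the time-reversed walk on each of the $O(\log H)$ dyadic ranges covering $[N_0,n]$. With (14), this gives
$$\mathbb P_\theta\left\{|y_n-y_{n-N}|>\sqrt N\log H\text{ for some }N\in[N_0,n]\right\}\le C(\log H)\,e^{-c\log^2H}.$$
The $\mathbb P^*$-probability of this event is at most $C\sqrt H$ times larger. On $A$, outside these two events, $G$ holds. ∎

### Proof of Lemma 3

Let $\lambda=-y/N$, and let $\xi$ be normal with mean 0 and variance $1/(2N')$. Since $y+y_m=-\lambda N'+(y_m-m\lambda)$,
$$\Gamma_{N'}(y+y_m)=N'^{-1/4}\,e^{-\lambda^2N'/4-m\lambda^2/2}\,e^{\lambda y_m/2}\ \mathbb E_\xi\, e^{\mathrm i\xi(y_m-m\lambda)}. \tag{16}$$
For fixed $\xi$, the expectation over the increments now factorizes.

Let $\varphi$ be the characteristic function of $Y_1$ under $\mathbb P_{\theta+\lambda}$. For a suitable phase $\omega$, the Cauchy–Schwarz inequality gives
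$$\begin{aligned}\left|\mathbb E_\theta\left[\sqrt{g_i(Y_i)}\,e^{\lambda Y_i/2+\mathrm i\xi Y_i}\right]\right|^2&=\left(\mathbb E_\theta\left[\sqrt{g_i(Y_i)}\,e^{\lambda Y_i/2}\cos(\xi Y_i-\omega)\right]\right)^2\\&\le\mathbb E_\theta\left[e^{\lambda Y_i}\cos^2(\xi Y_i-\omega)\right]\\&\le e^{\psi(\lambda)}\,\frac{1+|\varphi(2\xi)|}2 .\end{aligned}$$
This bound does not involve $g_i$. By (14)–(16), the expectation in the lemma is at most
$$(1+\epsilon_H)\,N'^{-1/4}e^{-y^2/(4N)}\ \mathbb E_\xi\left(\frac{1+|\varphi(2\xi)|}2\right)^{m/2},$$
where the constant in $\epsilon_H$ may grow from line to line.

For $|\xi|\le\log H/\sqrt{N'}$, Taylor's formula and (14) give
$$\frac{1+|\varphi(2\xi)|}2\le1-\psi''(\lambda)\xi^2+C|\xi|^3/\theta\le e^{-(1-\epsilon_H)\xi^2}.$$
The other values of $\xi$ have probability at most $2e^{-\log^2H}$. Since $N'/N\ge H^{-1/2}$, the expectation over $\xi$ is at most
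$$\left(1+\frac{(1-\epsilon_H)m}{2N'}\right)^{-1/2}+2e^{-\log^2H}\le(1+\epsilon_H)\left(\frac{2N'}{N+N'}\right)^{1/2}.$$
The lemma follows from the identity
$$N'^{-1/4}\left(\frac{2N'}{N+N'}\right)^{1/2}=N^{-1/4}\cosh\left(\tfrac12\log(N/N')\right)^{-1/2}.\qquad∎$$

### Proof of Lemma 4

Let $\xi_i$ be the value of $u_i/q_i$ at the $i$th coordinate, and put $V_t=\mathbb E_\pi[\prod_{i>t}\xi_i\mid\mathcal F_t]$. This is the conditional second moment under $\mathbb Q$ of a variable with mean one, so $V_t\ge1$. At the final time it equals 1.

We prove $V_t\le1+18\kappa$ by backward induction. Suppose that $V_i\le2$ for all $i>t$. Then $V_t\le2(1+\kappa)\le3$.

For $i>t$, write $\mathbb E'=\mathbb E_\pi[\,\cdot\mid\mathcal F_{i-1}]$, $\bar V_i=\mathbb E'V_i$ and $v_i=\mathbb E'(V_i-\bar V_i)^2$. Since $\mathbb E'\xi_i=1+\chi_i$,
$$V_{i-1}-\bar V_i=\chi_i\bar V_i+\mathbb E'\left[(\xi_i-1)(V_i-\bar V_i)\right].$$
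Changing measure to $\mathbb Q$ shows that $\mathbb E'[\xi_i-1;\,\xi_i>2]$ and $\mathbb E'[(\xi_i-1)^2;\,\xi_i\le2]$ are each at most $2\chi_i$. As $|V_i-\bar V_i|\le1$, it follows that
$$V_{i-1}-\bar V_i\le z_i:=4\chi_i+\sqrt{2\chi_iv_i}.$$
Since $V_{i-1}+\bar V_i\le5$, we also have $v_i\le\mathbb E'V_i^2-V_{i-1}^2+5z_i$.

Put $z=\mathbb E_\pi[\sum_{i>t}z_i\mid\mathcal F_t]$, which is finite. Telescoping the last two inequalities gives
$$V_t\le1+z,\qquad \mathbb E_\pi\Big[\sum\nolimits_{i>t}v_i\ \Big|\ \mathcal F_t\Big]\le5z .$$
By the Cauchy–Schwarz inequality, $z\le4\kappa+\sqrt{10\kappa z}\le9\kappa+z/2$. Hence $V_t\le1+18\kappa\le2$, which completes the induction. ∎

## References

[1] Karthyek Rajhaa A. M. and S. Juneja, "State-independent importance sampling for estimating large deviation probabilities in heavy-tailed random walks," in *Proc. VALUETOOLS*, 2012.

[2] J. Blanchet and J. Liu, "State-dependent importance sampling for regularly varying random walks," *Adv. in Appl. Probab.*, vol. 40, pp. 1104–1128, 2008.

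[3] K. R. A. Murthy, S. Juneja, and J. Blanchet, "State-independent importance sampling for random walks with regularly varying increments," *Stochastic Systems*, vol. 4, 2014. arXiv:1206.3390.

[4] J. S. Sadowsky and J. A. Bucklew, "On large deviations theory and asymptotically efficient Monte Carlo estimation," *IEEE Trans. Inform. Theory*, vol. 36, pp. 579–588, 1990.

[5] J. Blanchet, K. Leder, and P. W. Glynn, "Efficient simulation of light-tailed sums: an old-folk song sung to a faster new tune...," in *Monte Carlo and Quasi-Monte Carlo Methods 2008*. Springer, 2009, pp. 227–248.

[6] P. Glasserman and Y. Wang, "Counterexamples in importance sampling for large deviations probabilities," *Ann. Appl. Probab.*, vol. 7, pp. 731–746, 1997.

[7] A. Bassamboo, S. Juneja, and A. Zeevi, "On the inefficiency of state-independent importance sampling in the presence of heavy tails," *Oper. Res. Lett.*, vol. 35, pp. 251–260, 2007.

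[8] P. Dupuis and H. Wang, "Importance sampling, large deviations, and differential games," *Stoch. Stoch. Rep.*, vol. 76, pp. 481–508, 2004.

[9] N. Anari, R. Gao, and A. Rubinstein, "Parallel sampling via counting," in *Proc. ACM STOC*, 2024.

[10] S. Chen, K. Cong, and J. Li, "Optimal inference schedules for masked diffusion models," preprint, 2025.

[11] H. Lavenant and G. Zanella, "Error bounds and optimal schedules for masked diffusions with factorized approximations," preprint, 2025.

[12] D. Dmitriev, Z. Huang, and Y. Wei, "Efficient sampling with discrete diffusion models: sharp and adaptive guarantees," preprint, 2026.

[13] S. Juneja and P. Shahabuddin, "Simulating heavy tailed processes using delayed hazard rate twisting," *ACM Trans. Model. Comput. Simul.*, vol. 12, pp. 94–118, 2002.

[14] P. Diaconis and D. A. Freedman, "Conditional limit theorems for exponential families and finite versions of de Finetti's theorem," *J. Theoret. Probab.*, vol. 1, pp. 381–410, 1988.

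[15] N. Kazamaki, *Continuous Exponential Martingales and BMO*, ser. Lecture Notes in Mathematics, vol. 1579. Springer, 1994.

[16] S. Chatterjee and P. Diaconis, "The sample size required in importance sampling," *Ann. Appl. Probab.*, vol. 28, pp. 1099–1135, 2018.

[17] T. S. Han, "Nonnegative entropy measures of multivariate symmetric correlations," *Information and Control*, vol. 36, pp. 133–156, 1978.

[18] R. R. Bahadur and R. Ranga Rao, "On deviations of the sample mean," *Ann. Math. Statist.*, vol. 31, pp. 1015–1027, 1960.
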